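# Convex Relaxations of the Objective Improvement Program for Discounted Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective improvement solves a discounted payoff game by minimising a function that is linear in the valuation and linear in the strategies, one argument at a time. We ask how far this function must be lifted before a single convex program returns the values. Consider games with $N$ vertices, edge-dependent discount factors at most $\lambda^*$, and horizon $T=1/(1-\lambda^*)$. The worst-case Sherali–Adams level is $\Theta(T\log N)$ when $32\le T\le N^{1/2-\varepsilon}$, for fixed $\varepsilon>0$. Sum-of-squares degree $O(\sqrt{T\log N})$ always suffices, and the worst-case degree for out-degree two and unrestricted size is $\Theta(T)$. When the horizon is unrestricted, degree $\Omega(\sqrt N/\log N)$ can be necessary.

## 1 Introduction

In a discounted payoff game, a maximiser and a minimiser steer a token through a weighted graph and compete over the discounted sum of the weights it passes. Parity and mean-payoff games reduce to these games.

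The cost of solving them is often measured in the horizon $T=1/(1-\lambda^*)$, where $\lambda^*$ is the largest discount factor. The horizon enters the bounds for strategy improvement [8] and for interior point methods [7]. For a uniform discount factor, a recent preprint of Lu, Xiao and Fang, building on a search procedure of OpenAI, gives a polynomial bound independent of the horizon [14].

Dell'Erba, Dumas and Schewe [4] introduced a symmetric method called *objective improvement*. It keeps one inequation per edge and minimises the total slack of the edges that a joint strategy selects. The same inequations underlie Condon's quadratic program [3] and Kozachinskiy's optimality polyhedron [11]. In objective improvement, the objective is bilinear in the strategy and the valuation, and the two range over separate fixed sets. Moreover, the analysis in [4] shows that descent cannot get trapped away from the solution.

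This raises the question whether the objective is convex in disguise. Can one optimise both arguments at once?

There are two standard ways to try: the linear programs of Sherali and Adams [19], and the semidefinite sum-of-squares programs of Lasserre and Parrilo [13, 15]. Both form hierarchies, whose size is exponential in the level or degree. We call a relaxation *exact* if all its optimal solutions give the values of the game. For games with $N\ge2$ vertices, we prove the following.

1. Sherali–Adams is exact at level $O(T\log N)$. For fixed $\varepsilon>0$, this is tight throughout $32\le T\le N^{1/2-\varepsilon}$, even for out-degree two and a uniform discount factor.
2. Sum-of-squares is exact at degree $O(\sqrt{T\log N})$, a quadratic saving.
3. For out-degree two, degree $O(T)$ suffices whatever the size of the game. This is tight for games with $2^{O(T)}$ vertices and edge-dependent discount factors.
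4. With edge-dependent discount factors that may be arbitrarily close to $1$, degree $\Omega(\sqrt N/\log N)$ can be necessary.

These results measure the convexity of the objective. They do not provide faster algorithms.

We know of no published bounds for these hierarchies on this program. Sum-of-squares relaxations have been studied for Nash equilibria [10] and imperfect-recall games [20], and stochastic games reduce to semidefinite feasibility through a different encoding [2]. The lower bounds closest in spirit to our fourth result concern ordering principles [5, 17].

We borrow several techniques. Replacing a maximum by high even powers is familiar from the joint spectral radius [16]. The lower bound in the third result uses the parity systems of Grigoriev and Schoenebeck [6, 18]. The fourth result combines the closures and irreducible monomials of Alekhnovich and Razborov [1] with a deformation argument, which carries true solutions of an undiscounted system over to a discounted one.

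**Organisation of the Paper.** Section 2 defines the relaxations, and Section 3 illustrates them. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 lists what remains open.

## 2 Preliminaries

A *discounted payoff game* (DPG) consists of a finite directed graph $(V,E)$ without sinks, a partition $V=V_{\min}\cup V_{\max}$, weights $w_e\in\mathbb R$, and discount factors $\lambda_e\in[0,1)$. A play $e_0e_1\ldots$ pays $\sum_i w_{e_i}\prod_{j<i}\lambda_{e_j}$ to the maximiser. We write $N=|V|$, $\lambda^*=\max_e\lambda_e$ and $T=1/(1-\lambda^*)$, and let $\delta$ be the largest out-degree.

For a valuation $x\in\mathbb R^V$, the *offset* of an edge $e=(v,v')$ is

$$s_e(x)=\begin{cases}x_v-w_e-\lambda_ex_{v'}&\text{if }v\in V_{\max},\\ w_e+\lambda_ex_{v'}-x_v&\text{if }v\in V_{\min}.\end{cases}$$

A *joint strategy* selects one outgoing edge at every vertex. The value vector $\mathsf{val}$ is the unique valuation at which all offsets are non-negative and every vertex has an outgoing edge of offset $0$ [4, 21]. A joint strategy that selects such edges is *co-optimal*.

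Let $p_e\in\{0,1\}$ indicate whether the joint strategy selects $e$. Objective improvement solves the program

$$\text{minimise}\quad f=\sum_{e\in E}p_e\,s_e(x)\qquad\text{subject to}\quad s_e(x)\ge0\ \text{ for all } e\in E .$$

We regard polynomials in $p$ and $x$ as functions of a joint strategy and a valuation. Identities such as $p_e^2=p_e$ are thus built in, and the degree of a function is the least degree of a polynomial that represents it.

Both relaxations minimise $L(f)$ over linear functionals $L$ with $L(1)=1$.

- In $\mathsf{LP}_\ell$, for $\ell\ge1$, $L$ is defined on the span of all $P$ and $Px_v$, where $P$ is a product of at most $\ell$ indicators $p_e$. It must satisfy $L(P)\ge0$ and $L(Ps_e)\ge0$.
- In $\mathsf{SDP}_d$, for $d\ge3$, $L$ is defined on all functions of degree at most $d$. It must satisfy $L(q^2s_{e_1}\cdots s_{e_j})\ge0$ whenever $j\ge0$ and $2\deg q+j\le d$.

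These programs have size $|E|^{O(\ell)}$ and $|E|^{O(d)}$. Our upper bounds need only the constraints with $j\le2$, while our lower bounds respect all of them.

In both relaxations, every term $L(p_es_e)$ is non-negative, and evaluation at $\mathsf{val}$ and a co-optimal strategy is feasible. This gives:

**Observation 1.** *Both optima are $0$, and a feasible $L$ is optimal if, and only if, $L(p_es_e)=0$ for all $e$. In particular, weighting the offsets by positive factors, as in [4], does not change the optimal solutions.*

A relaxation is *exact* if every optimal $L$ satisfies $L(x_v)=\mathsf{val}(v)$ for all $v$. Exactness is inherited by higher levels and degrees.

## 3 Outline and Motivating Example

Take the running example of [4], with a uniform discount factor $0<\lambda<1$. The minimiser vertex $a$ has a self-loop of weight $1$. The maximiser vertex $b$ has a self-loop and an edge to $a$, both of weight $0$. The offsets are

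$$s_{aa}=1-(1-\lambda)x_a,\qquad s_{bb}=(1-\lambda)x_b,\qquad s_{ba}=x_b-\lambda x_a .$$

Let $p$ indicate the self-loop at $b$, and let $L$ be optimal for $\mathsf{LP}_1$. The non-negative numbers $L(ps_{aa})$ and $L((1-p)s_{aa})$ sum to $0$, so $L(px_a)=L(p)/(1-\lambda)$. Optimality also gives $L(px_b)=0$. Therefore

$$0\le L(ps_{ba})=-\frac{\lambda}{1-\lambda}L(p)\le0 .$$

It follows that $L(s_{ba})=L(s_{aa})=0$, and these equations determine the correct values.

Here, the relaxation succeeds because it sees a play close its cycle. In larger games it can follow a play for only a few steps. Every step discounts the error of the valuation, but the choice of the next vertex may be correlated with the errors. Exactness depends on which of these effects is stronger.

### 3.1 Comparison of the two hierarchies

Following a play for $\ell$ steps gains a factor $(\lambda^*)^\ell$. The linear hierarchy succeeds once this outweighs a factor polynomial in $N$ and $T$.

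The semidefinite hierarchy can also raise the error to the power $2k$. It then gains $(\lambda^*)^{2k\ell}$ at degree $O(k+\ell)$, which explains the square root in Table 1.

| | Sherali–Adams | Sum-of-squares |
|---|---|---|
| always sufficient | $O(T\log N)$ | $O(\sqrt{T\log N})$ |
| this bound is attained when | $32\le T\le N^{1/2-\varepsilon}$ | $N=2^{\Theta(T)}$, for a suitable family |
| out-degree two, fixed $T\ge32$ | $\Theta(\log N)$ | $O(1)$ |

*Table 1: Worst-case level or degree needed for exactness.*

## 4 General Upper Bounds

Throughout this section, $L$ is an optimal solution, $\tau$ is a co-optimal strategy, and $\Delta_v=x_v-\mathsf{val}(v)$. We first show that the offsets of selected edges vanish inside products, too.

**Lemma 1.** *In $\mathsf{LP}_\ell$, $L(Ps_e)=0$ whenever $p_e$ is one of the at most $\ell$ factors of $P$. In $\mathsf{SDP}_d$, $L(p_es_eq)=0$ whenever $2\deg q+1\le d$.*

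*Proof.* In the first case, $p_e-P$ is a sum of products of at most $\ell$ indicators. Hence $0\le L(Ps_e)\le L(p_es_e)=0$.

In the second case, the form $(q,q')\mapsto L(qq's_e)$ is positive semidefinite and vanishes at $(p_e,p_e)$. The claim follows from the Cauchy–Schwarz inequality. ∎

An *upper path* is a path of $\ell$ edges, possibly with repetitions, that follows $\tau$ at minimiser vertices. For an upper path $\rho$, let $P_\rho$ be the product of the indicators of its maximiser edges. *Lower paths* are defined with the players exchanged. We write $\lambda_\rho$ for the product of the discount factors on $\rho$, and $u_\rho$ for its last vertex.

Each joint strategy agrees with the maximiser edges of exactly one upper path from a given vertex $v$. Thus $\sum_\rho P_\rho=1$ over the upper paths from $v$, and likewise over the lower paths.

**Lemma 2.** *For an upper path $\rho$ from $v$, we have $\lambda_\rho\Delta_{u_\rho}-\Delta_v=A-B$. Here $A$ is a non-negative combination of $1$ and offsets, and $B$ is a combination of offsets $s_e$ for which $p_e$ is a factor of $P_\rho$. For a lower path, the same holds for $\Delta_v-\lambda_\rho\Delta_{u_\rho}$.*

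*Proof.* Let $e=(u,u')$ lie on an upper path. If $u\in V_{\max}$, then $\lambda_e\Delta_{u'}-\Delta_u=s_e(\mathsf{val})-s_e$, where $s_e(\mathsf{val})\ge0$. If $u\in V_{\min}$, then $\tau$ selects $e$, and $\lambda_e\Delta_{u'}-\Delta_u=s_e$. The discounted sum of these identities telescopes. Lower paths are symmetric. ∎

**Theorem 1.** *$\mathsf{LP}_\ell$ is exact if $\ell>T\ln(2NT)$ or $\ell\ge N$. In particular, level $O(T\log N)$ suffices.*

*Proof.* Let $U$ be the sum of the offsets of the edges that $\tau$ selects. Unrolling the play of $\tau$ from $u$ expresses $\Delta_u$ as a linear combination of these offsets, with coefficients of absolute value at most $T$. Hence

$$|L(P\Delta_u)|\le T\,L(PU)$$

for every product $P$ of at most $\ell$ indicators. Lemmas 1 and 2, summed over the upper paths from $v$, give

$$L(\Delta_v)\le\sum_\rho\lambda_\rho L(P_\rho\Delta_{u_\rho})\le(\lambda^*)^\ell\,T\,L(U).$$

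Lower paths give the same bound for $-L(\Delta_v)$.

Every summand of $U$ has the form $\pm(\Delta_v-\lambda_e\Delta_{v'})$. For $K=\max_v|L(\Delta_v)|$, we therefore have $L(U)\le2NK$, and so $K\le2NT(\lambda^*)^\ell K$. As $\lambda^*\le e^{-1/T}$, the first hypothesis forces $K=0$.

Now let $\ell\ge N$, and let $P$ be the indicator of a whole joint strategy $\sigma$. Let $x^\sigma$ be the unique valuation at which the edges of $\sigma$ have offset $0$. Lemma 1 gives $L(Px)=L(P)x^\sigma$. If $L(P)>0$, then $x^\sigma$ satisfies all inequations and thus equals $\mathsf{val}$. Summing over $\sigma$ shows exactness.

The last claim follows from the first bound if $T\le N$, and from the second otherwise. ∎

**Theorem 2.** *Let $k\ge1$ be odd and $\ell\ge1$. If $2\min\{N,\delta^\ell\}\,(\lambda^*)^{2k\ell}<1$, then $\mathsf{SDP}_{4(k+\ell)}$ is exact.*

*Proof.* We use the identity

$$a^{2k}+c^{2k}-b^{2k}=(a^k+c^k-b^k)^2+2(b-a)(c-b)\,Q,\qquad Q=\frac{b^k-a^k}{b-a}\cdot\frac{c^k-b^k}{c-b}.$$

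As $k$ is odd, both fractions are non-negative binary forms, and hence sums of squares. So $Q$ is a sum of squares of degree $2k-2$.

Take an upper path $\rho$ and a lower path $\rho'$ from $v$, and put

$$P=P_\rho P_{\rho'},\qquad a=\lambda_{\rho'}\Delta_{u_{\rho'}},\qquad b=\Delta_v,\qquad c=\lambda_\rho\Delta_{u_\rho}.$$

By Lemma 2, $(b-a)(c-b)=(A'-B')(A-B)$. After multiplication by $PQ$, the terms that contain $B$ or $B'$ are sums of terms $p_es_eq$ with $\deg q\le2\ell+2k-1$. They vanish under $L$ by Lemma 1. The remaining term $P^2QAA'$ has a non-negative value, and so does $P^2(a^k+c^k-b^k)^2$. Thus

$$L(Pb^{2k})\le L(Pa^{2k})+L(Pc^{2k}).$$

Summing over all pairs of paths gives

$$L(\Delta_v^{2k})\le(\lambda^*)^{2k\ell}\Big(\sum_\rho L(P_\rho\Delta_{u_\rho}^{2k})+\sum_{\rho'}L(P_{\rho'}\Delta_{u_{\rho'}}^{2k})\Big).$$

For a fixed vertex $u$, the numbers $L(P_\rho\Delta_u^{2k})$ are non-negative and sum to $L(\Delta_u^{2k})$. The upper paths that end in $u$ therefore contribute at most $L(\Delta_u^{2k})$, and the same holds for the lower paths.

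There are at most $\min\{N,\delta^\ell\}$ possible endpoints, so the hypothesis forces $\max_vL(\Delta_v^{2k})=0$. The Cauchy–Schwarz inequalities $L(\Delta_v^{2j})^2\le L(\Delta_v^{2j-2})L(\Delta_v^{2j+2})$ then give $L(\Delta_v^2)=0$, and hence $L(\Delta_v)=0$. ∎

We can take $k=\ell$ just above $\sqrt{T\ln(2N)/2}$. Alternatively, we can take $\ell=1$ and $k$ just above $T\ln(2\delta)/2$.

**Corollary 1.** *The semidefinite hierarchy is exact at degree $O(\min\{\sqrt{T\log N},\ T\log(2\delta)\})$.*

## 5 Constructing Hard Games

The lower bounds come in four steps.

1. A game can simulate a linear system whose equations are switched by Boolean variables (Section 5.1).
2. Error-correcting codes provide such systems that mislead the linear hierarchy (Section 5.2).
3. Parity equations provide systems that mislead the semidefinite hierarchy at a short horizon (Section 5.3).
4. Expanders provide much smaller systems that do so at a long horizon (Section 5.4).

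### 5.1 From Switch Networks to Games

A *switch network* has bits $y_1,\dots,y_n$ and a finite set $B$ of nodes. Each node $b$ reads one bit and has an arc for each value $\beta\in\{0,1\}$. This arc has a target $b^\beta$ and a factor $\gamma_{b,\beta}\in[0,1)$. Let $t_{b,\beta}$ be the literal, $y_i$ or $1-y_i$, that says that the bit read by $b$ equals $\beta$.

Each node has a real variable $a_b$, its *amplitude*. The *network equations* are

$$t_{b,\beta}\,(a_b-\gamma_{b,\beta}\,a_{b^\beta})=0 .$$

Whatever the bits are, their only solution is $a=0$.

A *pseudo-solution* is a linear functional $\Lambda$ on functions of $y\in\{0,1\}^n$ and $a$, with $\Lambda(1)=1$ and $\Lambda(a_b)>0$ for some $b$. We use two kinds.

- One of *level $k$* is defined on the span of all $C$ and $Ca_b$, where $C$ is a product of at most $k$ literals. It is non-negative on these functions, and $\Lambda(C(a_b-\gamma_{b,\beta}a_{b^\beta}))=0$ if $t_{b,\beta}$ is a factor of $C$.
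- One of *degree $k$* is defined on the functions of degree at most $k$. It vanishes on each network equation multiplied by any function of degree at most $k-2$. It satisfies $\Lambda(q^2a^\alpha)\ge0$ for all monomials $a^\alpha$ and all $q$ with $2\deg q+|\alpha|\le k$.

A game has no free bits, so we store them in its valuation. The token carries one literal. The maximiser announces the value of each bit that is read, and the minimiser may replace the carried literal by the announced one.

**Lemma 3.** *Every switch network defines a DPG with $6n|B|$ vertices, out-degree at most two, all weights $0$, and discount factors $\sqrt{\gamma_{b,\beta}}$, with the following properties. If the network has a pseudo-solution of level $\ell+2$, then $\mathsf{LP}_\ell$ is not exact. If it has one of degree $5d$, then $\mathsf{SDP}_d$ is not exact.*

*Proof.* For every node $b$ and each of the $2n$ literals $z$, create a maximiser vertex $(b,z)$ and minimiser vertices $(b,z,0)$ and $(b,z,1)$. For an arc $(b,\beta)$, abbreviate $t=t_{b,\beta}$ and $\gamma=\gamma_{b,\beta}$. Add the three edges in the table below, each with discount factor $\sqrt\gamma$.

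We substitute

$$x_{(b,z)}\mapsto z\,a_b,\qquad x_{(b,z,\beta)}\mapsto\sqrt\gamma\,z\,t\,a_{b^\beta},$$

and replace the indicators as in the middle column. The last column shows the resulting offsets.

| edge $e$ | $p_e$ | $s_e$ |
|---|---|---|
| $(b,z)\to(b,z,\beta)$ | $t$ | $z(1-t)a_b+z\,t\,(a_b-\gamma a_{b^\beta})$ |
| $(b,z,\beta)\to(b^\beta,z)$ | $1-z$ | $\sqrt\gamma\,z(1-t)a_{b^\beta}$ |
| $(b,z,\beta)\to(b^\beta,t)$ | $z$ | $\sqrt\gamma\,(1-z)\,t\,a_{b^\beta}$ |

If $z$ and $t$ are the same literal, the last two edges are a single edge, with indicator $1$ and offset $0$.

Every assignment of the bits defines a joint strategy. The substitution followed by $\Lambda$ is therefore a well-defined functional $L$.

Modulo the network equations, every $p_es_e$ becomes $0$. Every offset becomes a non-negative multiple of an amplitude times two literals. A pseudo-solution of level $\ell+2$ thus makes $L$ feasible and optimal for $\mathsf{LP}_\ell$.

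For $\mathsf{SDP}_d$, the substitution at most triples degrees. Modulo multiples of the network equations of degree at most $3d$, the function $q^2s_{e_1}\cdots s_{e_j}$ becomes a non-negative multiple of $(\hat qC)^2a^\alpha$. Here $\hat q$ is the image of $q$, the product $C$ has $2j$ literals, and $|\alpha|=j$. As $2\deg(\hat qC)+j\le6\deg q+5j\le5d$, the functional $L$ is again feasible and optimal.

All values of the game are $0$. However, $L(x_{(b,y_1)})+L(x_{(b,1-y_1)})=\Lambda(a_b)>0$ for some $b$. ∎

The zero weights are a normalisation. For any $r\in\mathbb R^V$, the weights $w_{(v,v')}=r_v-\lambda_{(v,v')}r_{v'}$ merely translate the valuations by $r$.

### 5.2 Hard Games for the Linear Hierarchy

Our first network computes the syndrome of the bits under a linear code, and restarts unless this syndrome is zero. A few bits reveal nothing about the syndrome. We can therefore give the zero syndrome a negative weight, which compensates for the discounting.

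**Theorem 3.** *Let $T\ge32$, and let $m\ge2$ be an integer. There is a DPG with out-degree at most two, uniform discount factor $\lambda=1-1/T$, and at most $T^2m^22^m$ vertices, on which $\mathsf{LP}_\ell$ is not exact for any $\ell\le Tm/160-3$.*

*Proof.* Put $h=\lfloor Tm/16\rfloor\ge2m$, $n=2h$, $\gamma=\lambda^2$ and $G=\gamma^{-n}$. From $\ln(1/\lambda)\le1/(T-1)$ we get $\ln G\le0.26m\le(m-1)\ln2$. Hence $1\le G\le2^m-1$.

Choose $\xi_1,\dots,\xi_h\in\mathbb F_2^m$ that still span $\mathbb F_2^m$ after any $\lfloor h/10\rfloor$ of them are removed. Random vectors fail only if some non-zero linear form is non-zero on at most $h/10$ of them. This has probability at most $2^m2^{-h}2^{0.47h}<1$. Put $\xi_{h+i}=\xi_i$ and $\Sigma_j=\sum_{i>j}y_i\xi_i$.

The network has nodes $(j,r)$ for $0\le j<n$ and $r\in\mathbb F_2^m$, and a node $o$ whose arcs are self-loops. The node $(j,r)$ reads $y_{j+1}$, and its arc $\beta$ leads to $(j+1,r+\beta\xi_{j+1})$. Here $(n,r)$ stands for the root $(0,0)$ if $r\ne0$, and for $o$ if $r=0$. All factors are $\gamma$.

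Define

$$a_{(j,r)}(y)=\gamma^{n-j}\,[\Sigma_j\ne r],\qquad a_o(y)=0 .$$

Let $\nu(0)=1-G$, and let $\nu(r)=G/(2^m-1)$ for $r\ne0$. These numbers sum to $1$, and none exceeds $1$. With $y$ uniformly distributed, put

$$\Lambda(q)=\mathbb E\big[\,2^m\nu(\Sigma_0)\,q(y,a(y))\,\big].$$

Let $C$ be a satisfiable product of at most $h/10$ literals. If we condition on $C=1$ and on all bits in either half, then $\Sigma_0$ remains uniform.

Conditioning on the second half shows that $\Lambda(C)=\mathbb E[C]$. It also shows that $\Lambda(Ca_{(j,r)})=\mathbb E[Ca_{(j,r)}]\ge0$ for $j\ge h$.

For $j<h$, condition on the first half. This fixes $r'=r+\sum_{i\le j}y_i\xi_i$, and $\Sigma_j\ne r$ is equivalent to $\Sigma_0\ne r'$. The conditional mean of $2^m\nu(\Sigma_0)[\Sigma_j\ne r]$ is therefore $1-\nu(r')\ge0$. At the root it equals $G$, so

$$\Lambda(Ca_{(0,0)})=\gamma^nG\,\mathbb E[C]=\Lambda(C).$$

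The network equations hold pointwise, except on arcs into the root. There the left-hand side is $\gamma t(1-a_{(0,0)})$, where $t$ is the literal of the arc, and the last identity applies.

Thus $\Lambda$ is a pseudo-solution of level $\lfloor h/10\rfloor$. Lemma 3 gives the required game, with $6n(n2^m+1)\le T^2m^22^m$ vertices. ∎

Choosing the largest $m$ with $T^2m^22^m\le N$, and using Theorem 1, we obtain:

**Corollary 2.** *Fix $\varepsilon>0$. For $32\le T\le N^{1/2-\varepsilon}$, the least Sherali–Adams level that is exact on all DPGs with at most $N$ vertices and horizon $T$ is $\Theta(T\log N)$.*

### 5.3 Hard Games with a Short Horizon

We use the following theorem of Grigoriev [6] and Schoenebeck [18]. There is an $\varepsilon>0$ such that, for every large $n$, there is a system of parity equations, each on three of $n$ bits, of which no assignment satisfies more than two thirds. Let $\psi_i\in\{0,1\}$ be their truth functions. There is nevertheless a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $\varepsilon n$ with

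- $\tilde{\mathbb E}[1]=1$,
- $\tilde{\mathbb E}[q^2]\ge0$ for $2\deg q\le\varepsilon n$, and
- $\tilde{\mathbb E}[q(1-\psi_i)]=0$ for all $i$ and $\deg q+3\le\varepsilon n$.

**Theorem 4.** *There is a $c>0$ such that, for every large $T$, $\mathsf{SDP}_{\lfloor cT\rfloor}$ is not exact on some DPG with out-degree at most two, edge-dependent discount factors, horizon at most $T$, and $2^{O(T)}$ vertices.*

*Proof.* Let $\phi(y)\in[0,1]$ be $3/2$ times the fraction of satisfied equations, and let $\gamma=(2/3)^{1/n}$.

The nodes are the binary words $w$ of length less than $n$, with the empty word as root. The node $w$ reads $y_{|w|+1}$. If $|w|<n-1$, its arc $\beta$ leads to $w\beta$ with factor $\gamma$. Otherwise, it leads to the root with factor $\gamma\phi(w\beta)$. Put

$$a_w(y)=\gamma^{n-|w|}\phi(w,y_{|w|+1},\dots,y_n),\qquad\Lambda(q)=\tilde{\mathbb E}[q(y,a(y))].$$

The amplitude of the root is the average of the $\psi_i$, so $\Lambda$ maps it to $1$. The network equations hold pointwise, except on arcs into the root. There the left-hand side is a multiple of the average of the functions $1-\psi_i$, which $\tilde{\mathbb E}$ annihilates.

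Every amplitude is a non-negative combination of $0/1$-valued functions of at most three bits, and these equal their own squares. If $2\deg q+|\alpha|\le k$, then $q^2a^\alpha$ therefore becomes a sum of squares of functions of degree at most $3k$.

Thus $\Lambda$ is a pseudo-solution of degree $\lfloor\varepsilon n/6\rfloor$. The game of Lemma 3 has $6n(2^n-1)$ vertices and horizon $1/(1-\sqrt\gamma)=\Theta(n)$. ∎

Together with Corollary 1, this shows that the worst-case degree for out-degree two is $\Theta(T)$. As $\log N=\Theta(T)$ in these games, they also attain the bound $O(\sqrt{T\log N})$.

### 5.4 Hard Games with Few Vertices

The previous network is exponentially larger than the degree it defeats. We now construct a network with $O(n\log n)$ nodes and bits that defeats degree $\Omega(n)$.

There are constants $r$ and $\varepsilon>0$ such that, for all large $n$, some simple undirected graph on $U=\{1,\dots,n\}$ has maximum degree at most $r$ and satisfies

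$$|\Gamma[K]|\ge3|K|\qquad\text{for all }K\subseteq U\text{ with }|K|\le\varepsilon n .$$

Here $\Gamma[K]$ consists of $K$ and its neighbours. Random regular graphs have this property [9]. Fix such a graph, and put

$$g=\lfloor\varepsilon n/8\rfloor,\qquad D=\lfloor g/(r+1)\rfloor .$$

Let $M=2^\kappa-1$ be the least number of this form above $D$. A cycle is *long* if it has more than $g$ vertices.

Every $u\in U$ has an amplitude $a_u$ and a *state*. The state consists of a *pointer* $\pi_u$, which is a neighbour of $u$, and a *multiplier* $\mu_u\in\{1,\eta,\dots,\eta^M\}$. For parameters $\theta$ and $\eta$, we consider the equations

$$a_u=\theta\,\mu_u\,a_{\pi_u}.\tag{1}$$

For $\theta=1$ and $0<\eta<1$, they have many positive solutions in which all pointer cycles are long. We will show that all low-degree relations between these solutions are local, and that local relations survive a change of $\theta$.

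**Closed pairs.** A pair $(S,X)$ of subsets of $U$ is *closed* if

1. $\Gamma[S]\subseteq X$,
2. every vertex of $X\setminus S$ has a neighbour outside $X$, and
3. every component of the graph induced on $U\setminus X$ contains a long cycle.

The pair $(U,U)$ is closed, and all three conditions are preserved by componentwise intersection. Every $Y\subseteq U$ thus has a least closed pair $\overline Y=(S,X)$ with $Y\subseteq S$.

**Lemma 4.** *If $|Y|\le D$ and $\overline Y=(S,X)$, then $|S|\le g$. Moreover, $(\emptyset,\emptyset)$ is closed.*

*Proof.* It suffices to find one such closed pair. Among the sets $S\supseteq Y$ with $|S|\le\varepsilon n$, choose one that minimises $|\Gamma[S]|-2|S|$, and put $X=\Gamma[S]$. By expansion,

$$|S|\le|\Gamma[S]|-2|S|\le|\Gamma[Y]|\le g .$$

In particular, $S=X=\emptyset$ if $Y=\emptyset$.

By minimality, every $K$ disjoint from $S$ with $|K|\le4g$ satisfies $|\Gamma[K]\setminus X|\ge2|K|$. Singletons $K$ give condition 2.

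For condition 3, we use a depth-first search argument as in [12]. In a component of $U\setminus X$, every set $K$ with $|K|\le4g$ has at least $|K|$ neighbours outside $K$. The component therefore has more than $4g$ vertices.

In a depth-first search tree of the component, take a lowest vertex $v$ whose subtree has more than $4g$ vertices. Some union $K$ of subtrees of children of $v$ has between $2g$ and $4g$ vertices. It has at least $2g$ outside neighbours in the component, and they all lie on the path from the root to $v$. The highest of them closes a long cycle. ∎

We call a closed pair *small* if it is contained in some $\overline Y$ with $|Y|\le D$.

**Local evaluation.** A *monomial* is a product of powers $\pi_u^i$ with $i<\deg u$, powers $\mu_u^j$ with $j\le M$, and amplitudes of total degree at most $D$. We call this last degree its *$a$-degree*.

A monomial *lives on* a pair $c=(S,X)$ if its state variables belong to vertices of $S$ and its amplitudes to vertices of $X$. Its *closure* is the least closed pair on which it lives. Let $\mathcal P_c$ be the span of the monomials that live on $c$.

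Let $\chi_\eta(\mu)=(\mu-1)\prod_{j=1}^M(\mu-\eta^j)$. For a small closed pair $c$, we define a linear map $\mathsf{ev}_c^{\theta,\eta}$ on $\mathcal P_c$. It has one component for each choice of pointers on $S$ that creates no cycle. To compute this component:

- insert the pointers;
- apply (1) at vertices of $S$ until only amplitudes of $X\setminus S$ remain;
- reduce modulo $\chi_\eta(\mu_u)$ for all $u\in S$.

The target $\mathcal R_c$ consists of all tuples of polynomials in the multipliers of $S$, of degree at most $M$ in each, and in the amplitudes of $X\setminus S$, of total degree at most $D$. This space does not depend on the parameters.

The map is surjective, by interpolation in the pointers. It preserves the $a$-degree, and its matrix entries are polynomials in $(\theta,\eta)$. If $c\subseteq c'$, then $\ker\mathsf{ev}_c^{\theta,\eta}\subseteq\ker\mathsf{ev}_{c'}^{\theta,\eta}$, because evaluation on $c'$ can begin with evaluation on $c$.

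**Global evaluation.** The map $\mathsf{ev}^\eta$ has one component for each choice of pointers on $U$ whose cycles are all long. Such choices exist by Lemma 4. To compute a component, insert the pointers and set $\mu_u=a_u=1$ on the cycles. Then eliminate the other amplitudes by (1) with $\theta=1$, and reduce modulo all $\chi_\eta(\mu_u)$.

For $0<\eta<1$, this amounts to evaluation on a finite set $\mathcal F_\eta$ of solutions of (1) with $\theta=1$. All their amplitudes are positive.

A long cycle does not fit into the first set of a small pair $c$. Hence $\mathsf{ev}^\eta$ vanishes on $\ker\mathsf{ev}_c^{1,\eta}$.

**Irreducible monomials.** We first work at $(\theta,\eta)=(1,0)$, where $\chi_0(\mu)=(\mu-1)\mu^M$. Order the monomials by their total degree in the state variables, then by their $a$-degree, and break the remaining ties in a fixed way.

A monomial with a small closure $c$ is *irreducible* if it is not congruent, modulo $\ker\mathsf{ev}_c^{1,0}$, to a combination of smaller monomials that live on $c$. Let $\mathcal B$ be the set of irreducible monomials, and let $\mathcal B_c$ consist of those that live on $c$. These sets stay fixed when we later vary the parameters.

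**Lemma 5.** *The map $\mathsf{ev}^0$ is injective on the span of $\mathcal B$. For every small closed pair $c$, the map $\mathsf{ev}_c^{1,0}$ takes $\mathcal B_c$ to a basis of $\mathcal R_c$.*

*Proof.* Suppose that a non-zero combination $q$ of irreducible monomials has $\mathsf{ev}^0(q)=0$. Let $\omega$ be its largest monomial, and let $c=(S,X)$ be the closure of $\omega$.

In each component of $U\setminus X$, orient one long cycle and let the other vertices point towards it. Let each vertex of $X\setminus S$ point out of $X$. Define a substitution $\Phi$ that inserts these pointers and sets

$$\mu_u\mapsto1,\quad a_u\mapsto1\quad(u\notin X),\qquad\qquad\mu_u\mapsto a_u\quad(u\in X\setminus S).$$

Every cycle-free choice of pointers on $S$ combines with these fixed pointers into a choice whose cycles are all long. Take the corresponding component of $\mathsf{ev}^0(q)=0$, and set the multipliers outside $X$ to $1$. Each vertex $u\in X\setminus S$ then has amplitude $\mu_u$.

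Renaming these multipliers as amplitudes shows that the local evaluation of $\Phi(q)$, extended to all $a$-degrees, lies in the ideal generated by

$$(a_u-1)\,a_u^M,\qquad u\in X\setminus S .$$

It therefore has no terms of $a$-degree below $M$.

Let $q'$ be the part of $\Phi(q)$ with the same $a$-degree as $\omega$. Local evaluation preserves the $a$-degree, and $D<M$. Thus $\mathsf{ev}_c^{1,0}(q')=0$.

Now $\Phi$ fixes the monomials that live on $c$. For any other monomial, it either lowers the state degree, or keeps the state degree and lowers the $a$-degree. So $\omega$ occurs in $q'$ and is its largest monomial. This contradicts irreducibility and proves the first claim.

For the second claim, induction along the order shows that $\mathcal B_c$ spans $\mathcal P_c$ modulo $\ker\mathsf{ev}_c^{1,0}$. Its image therefore spans $\mathcal R_c$. A linear dependence in this image would also hold under $\mathsf{ev}^0$, which the first claim excludes. ∎

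**Introducing the discount.** For $0<\eta<1$, every function of the state of $u$ is a unique combination of monomials in $\pi_u$ and $\mu_u$. From now on, we multiply them as functions. A function has *width at most $k$* if it is a combination of monomials that each involve at most $k$ vertices and have $a$-degree at most $k$.

**Lemma 6.** *There are $\theta,\eta\in(0,1)$ and a linear functional $\Lambda$ on the functions of width at most $D$ such that*

1. *$\Lambda(1)=1$, and $\Lambda(a_u)>0$ for all $u$;*
2. *$\Lambda(q\,(a_u-\theta\mu_ua_{\pi_u}))=0$ whenever $q$ has width at most $D-2$;*
3. *$\Lambda(q^2a^\alpha)\ge0$ whenever $q$ has width at most $k$ and $2k+|\alpha|\le D$.*

*Proof.* Lemma 5 states that finitely many matrices, with entries polynomial in $(\theta,\eta)$, have full rank at $(1,0)$. They keep full rank nearby. Fix a small $\eta>0$. The elements of $\mathcal B$ are then linearly independent functions on $\mathcal F_\eta$. For $\theta$ near $1$, every $\mathsf{ev}_c^{\theta,\eta}$ takes $\mathcal B_c$ to a basis of $\mathcal R_c$.

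For a monomial $\omega$ with small closure $c$, let $R_\theta\omega$ be the unique element of the span of $\mathcal B_c$ with the same image under $\mathsf{ev}_c^{\theta,\eta}$. Extend $R_\theta$ linearly. It preserves the $a$-degree and depends continuously on $\theta$.

By the inclusion of kernels and by uniqueness, any larger small closed pair yields the same $R_\theta\omega$. Consequently, $R_\theta$ vanishes on $\ker\mathsf{ev}_c^{\theta,\eta}$ for every small closed pair $c$.

Let $\Lambda_\theta(q)$ be the average of $R_\theta q$ over $\mathcal F_\eta$. Then $\Lambda_1(q)$ is simply the average of $q$. So $\Lambda_\theta(1)$ and all $\Lambda_\theta(a_u)$ are positive for $\theta$ near $1$.

If a monomial $q$ of width at most $D-2$ involves the vertices $Y$, then $q(a_u-\theta\mu_ua_{\pi_u})$ lies in the kernel for the pair $\overline{Y\cup\{u\}}$. This proves item 2.

For item 3, fix $k$ and $\alpha$. Let $\mathcal W$ be the span of the irreducible monomials of $a$-degree at most $k$ that live on some $\overline Y$ with $|Y|\le k$. Then $R_\theta q\in\mathcal W$.

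Take monomials $\omega$ and $\omega'$ of $q$, involving the vertices $Y$ and $Y'$. The functions $\omega\omega'a^\alpha$ and $(R_\theta\omega)(R_\theta\omega')a^\alpha$ have the same evaluation on the small pair $\overline{Y\cup Y'\cup\operatorname{supp}\alpha}$. Summing over such pairs of monomials gives

$$\Lambda_\theta(q^2a^\alpha)=\Lambda_\theta\big((R_\theta q)^2a^\alpha\big).$$

It remains to consider the quadratic form $w\mapsto\Lambda_\theta(w^2a^\alpha)$ on the fixed space $\mathcal W$. At $\theta=1$ it is positive *definite*, because $a^\alpha>0$ on $\mathcal F_\eta$ and $\mathcal B$ is independent there. It therefore stays positive definite for $\theta$ near $1$.

There are finitely many choices of $k$ and $\alpha$, so some $\theta<1$ works for all of them. Normalising $\Lambda_\theta$ completes the proof. ∎

**Theorem 5.** *There is a $c>0$ such that, for every large $N$, $\mathsf{SDP}_{\lfloor c\sqrt N/\log N\rfloor}$ is not exact on some DPG with at most $N$ vertices, out-degree at most two, and edge-dependent discount factors.*

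*Proof.* We turn (1) into a switch network. Encode the exponent of $\mu_u$ in binary by $\kappa$ bits, and encode $\pi_u$ by $\kappa'=\lceil\log_2r\rceil$ bits. Put $\gamma=\theta^{1/(\kappa+\kappa')}$.

For each $u$, create a chain of $\kappa$ nodes that read the bits of the exponent. Its first node is the *entry* of $u$. The node for the binary digit of weight $2^i$ has the factors $\gamma$ and $\gamma\eta^{2^i}$, and both its arcs lead to the next node.

The chain leads to a decision tree of depth $\kappa'$ with all factors $\gamma$. This tree reads the pointer and ends at the entry of $\pi_u$. Unused codes lead to the entry of an arbitrary neighbour.

The bits are functions of the states. Give the entry of $u$ the amplitude $a_u$. For every other node, follow the bits to the next entry, and take its amplitude times the product of the factors on the way. The network equations then hold pointwise, except at entries, where they are a literal times $a_u-\theta\mu_ua_{\pi_u}$.

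Every amplitude of the network is a sum of terms $\psi\,a_{u'}$, where $\psi$ is a non-negative function of one state. Functions of degree $k$ therefore have width at most $2k$.

Each such $\psi$ is the square of a function of the same state. If $2\deg q+|\alpha|\le k$, then $q^2a^\alpha$ thus becomes a sum of terms $\hat q^2a^{\alpha'}$, where $\hat q$ has width at most $k$ and $|\alpha'|\le k$.

Lemma 6 now provides a pseudo-solution of degree $\lfloor D/3\rfloor=\Omega(n)$. The network has $O(n\log n)$ nodes and bits, so the game of Lemma 3 has $O(n^2\log^2n)$ vertices. ∎

## 6 Discussion

For a fixed horizon and bounded out-degree, the objective of [4] is indeed convex in disguise: a semidefinite program of polynomial size optimises strategies and valuation together and returns the values. The Sherali–Adams hierarchy needs an unbounded level even there, once $T\ge32$. Without a bound on the horizon, neither hierarchy is exact at any fixed level.

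Three questions remain open.

The first is the worst case in terms of $N$ alone. As $\mathsf{SDP}_{2\ell+1}$ implies $\mathsf{LP}_\ell$, the degree lies between $\Omega(\sqrt N/\log N)$ and $2N+1$. Theorem 5 chooses its discount factors by continuity and does not bound their bit length. It is therefore a bound in the number of vertices, and we have not proved it for a uniform discount factor.

The second is whether degree $\sqrt{T\log N}$ is necessary when $N$ is polynomial in $T$. We have shown this only for games of exponential size.

The third concerns noise. Our hard games are degenerate, since every inequation is tight at their value. Objective improvement removes degeneracy by perturbing the weights at random, and we do not know whether this also lowers the level at which the relaxations become exact.

## References

1. M. Alekhnovich, A. Razborov. Lower bounds for polynomial calculus: non-binomial case. FOCS 2001.
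2. M. Bodirsky, G. Loho, M. Skomra. Reducing stochastic games to semidefinite program feasibility. arXiv:2411.09646.
3. A. Condon. On algorithms for simple stochastic games. *Advances in Computational Complexity Theory*, DIMACS Series 13, 1993.
4. D. Dell'Erba, A. Dumas, S. Schewe. An objective improvement approach to solving discounted payoff games. GandALF 2023, arXiv:2310.01008. Extended version: arXiv:2404.04124.
5. N. Galesi, M. Lauria. Optimality of size-degree tradeoffs for polynomial calculus. *ACM Trans. Comput. Log.* 12, 2010.
6. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.* 259, 2001.
7. T. D. Hansen, R. Ibsen-Jensen. The complexity of interior point methods for solving discounted turn-based stochastic games. arXiv:1304.1888.
8. T. D. Hansen, P. B. Miltersen, U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *J. ACM* 60, 2013.
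9. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.
10. P. K. Kothari, R. Mehta. Sum-of-squares meets Nash: optimal lower bounds for finding any equilibrium. ECCC TR18-126, 2018.
11. A. Kozachinskiy. Polyhedral value iteration for discounted games and energy games. SODA 2021.
12. M. Krivelevich. Long cycles in locally expanding graphs, with applications. *Combinatorica* 39, 2019.
13. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.
14. T. Lu, H. Xiao, Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463.
15. P. A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Math. Program.* 96, 2003.
16. P. A. Parrilo, A. Jadbabaie. Approximation of the joint spectral radius using sum of squares. *Linear Algebra Appl.* 428, 2008.
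17. A. Potechin. Sum of squares bounds for the ordering principle. CCC 2020.
18. G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS 2008.
19. H. D. Sherali, W. P. Adams. A hierarchy of relaxations and convex hull characterizations for mixed-integer zero-one programming problems. *Discrete Appl. Math.* 52, 1994.
20. R. Zheng, R. Sim, A. Varvitsiotis. Solving imperfect-recall games via sum-of-squares optimization. arXiv:2602.21722.
21. U. Zwick, M. Paterson. The complexity of mean payoff games on graphs. *Theor. Comput. Sci.* 158, 1996.
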